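\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\mH}{\mathbb H}
\newcommand{\mU}{\mathbb U}
\newcommand{\mW}{\mathbb W}
\newcommand{\mY}{\mathbb Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Turnpike property under control constraints]{Turnpike property for regular data under control constraints with unbounded control operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

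\begin{abstract}
We study linear quadratic tracking problems in which the control operator is admissible, possibly unbounded, and the control must lie in a closed convex set at each time. The system is assumed to be finite-time observable, and null controllable through directions in which the constraint is inactive at the optimal steady state. Constraints cannot be ignored near the turnpike. For the wave equation in the unit disk, started from rest with a constant target and a large horizon that is not an even integer, the unconstrained optimal Dirichlet control is unbounded near each of the times $2,6,10,\dots$ We nevertheless prove the exponential turnpike property of the state and the control for every regular and compatible initial state that can be steered to the optimal steady state under the constraint. For bounded semigroups, no steering hypothesis is needed and the critical regularity is $1/2$. Compatible data of regularity $s>1/2$ and of any size have an exponential turnpike. For $1/6<s<1/2$, the integrated squared error decays like $t^{-(6s-1)/(1-2s)}$, and this rate is attained by the vibrating string. For bounds that are also pointwise on the boundary, and smooth compatible data, we obtain an exponential turnpike for the planar Schr\"odinger equation and polynomial rates for waves. The main tool is a backward difference version of the Hamiltonian, which is monotone along optimal trajectories.
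\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting and main results}

Let $\mH$, $\mU$, $\mY$ be real Hilbert spaces; complex spaces are regarded as real ones. Let $A$ generate a strongly continuous semigroup $(e^{tA})_{t\ge0}$ on $\mH$, and let $B\in\cL(\mU,\cD(A^*)')$ be an admissible control operator \cite{TW}. Thus the solution of
\begin{equation}\label{CS}
x'(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
belongs to $C([0,T];\mH)$ and depends continuously on $(x_0,u)\in\mH\times L^2((0,T);\mU)$. Fix $C\in\cL(\mH,\mY)$, a target $z\in\mY$, and a closed convex set $K\subset\mU$.

The \emph{constrained optimal control problem} is
\begin{equation}\label{PT}
\inf\Big\{\int_0^T\big(\|Cx(t)-z\|^2+\|u(t)\|^2\big)\,dt\ :\ u\in L^2((0,T);\mU),\ u(t)\in K\text{ a.e.}\Big\},
\end{equation}
where $x$ solves \eqref{CS}. It has a unique solution $u_T$. We write $x_T$ for the optimal state and $y_T$ for the adjoint state, defined by
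$$
y_T'=-A^*y_T-C^*(Cx_T-z),\qquad y_T(T)=0.
$$
The \emph{stationary problem} is
\begin{equation}\label{PS}
\bar J=\inf\big\{\|Cx-z\|^2+\|u\|^2\ :\ x\in\mH,\ u\in K,\ Ax+Bu=0\big\},
\end{equation}
and its feasible set is always assumed to be nonempty. We make two assumptions.
\begin{enumerate}[label=$\bf(H_\arabic*)$]
\item\label{H1} There are $T_0,c>0$ such that $\|e^{T_0A}x\|^2\le c\int_0^{T_0}\|Ce^{tA}x\|^2\,dt$ for all $x\in\mH$.
\end{enumerate}
Under \ref{H1}, problem \eqref{PS} has a unique solution $(\bar x,\bar u)$.
\begin{enumerate}[label=$\bf(H_\arabic*)$,start=2]
\item\label{H2} There are a closed subspace $\mW\subset\mU$ and $r>0$ such that $\bar u+w\in K$ for all $w\in\mW$ with $\|w\|\le r$, and \eqref{CS} is null controllable in time $T_0$ with controls in $L^2((0,T_0);\mW)$.
\end{enumerate}
Under both assumptions, \eqref{PS} has a Lagrange multiplier $\bar y\in\cD(A^*)$; see Lemma~\ref{lem-stat}. If $\bar u$ is interior to $K$, one can take $\mW=\mU$. Then \ref{H1} and \ref{H2} are the two observability assumptions of Nguyen and Tr\'elat \cite{NT}, who treat $K=\mU$ and also assume that $C^*C$ is coercive. In general \ref{H2} allows active constraints, as long as the remaining directions control the system.

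For $K=\mU$, the exponential turnpike estimate of \cite{NT} bounds $u_T-\bar u$ in $L^2$ only, whereas it holds pointwise in time for bounded $B$ \cite[Remark~1.4]{NT}. The pointwise estimate is what allows one to ignore a constraint with $\bar u$ in its interior when the data are small. It turns out to be false in one of the simplest boundary control problems.

\begin{proposition}\label{pro-disk}
Let $\Omega\subset\R^2$ be the unit disk. Consider $p_{tt}=\Delta p$ in $\Omega$, $p=u$ on $\partial\Omega$, with $\mH=L^2(\Omega)\times H^{-1}(\Omega)$, $K=\mU=L^2(\partial\Omega)$, $C=\mathrm{id}$, $x_0=0$, and $z=(\varepsilon,0)$ for a constant $\varepsilon\ne0$. If $T$ is large and is not an even integer, then for every odd integer $m\in(0,T/2)$ there is $c>0$ such that
$$
\|u_T(t)\|\sim c\,\big|\log|t-2m|\big|\qquad\text{as }t\to2m.
$$
\end{proposition}

Here and below, $H^{-1}(\Omega)$ carries the norm $\|(-\Delta_D)^{-1/2}\cdot\|_{L^2}$, where $\Delta_D$ is the Dirichlet Laplacian. In this example the unconstrained optimal control violates every bounded constraint all along the horizon, however small the target is. The constrained problem therefore does not reduce to the linear theory, even locally. Our first main result shows that the exponential turnpike survives.

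\begin{theorem}\label{thm1}
Assume \ref{H1} and \ref{H2}. Let $x_0\in\mH$ be such that
\begin{enumerate}[label=\rm(\roman*)]
\item $Ax_0+Bu_0\in\cD(A)$ for some $u_0\in K$;
\item $x_0$ can be steered to $\bar x$ in finite time by an $L^2$ control with values in $K$.
\end{enumerate}
Then there are $c,\lambda>0$, and $c_q>0$ for each $q\in[2,\infty)$, such that for all large $T$,
\begin{align}
\|x_T(t)-\bar x\|&\le c\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big)&&\forall t\in[0,T],\label{exp-x}\\
\int_t^{T-t}\|u_T(\tau)-\bar u\|^q\,d\tau&\le c_q\,e^{-\lambda t}&&\forall t\in[0,T/2].\label{exp-u}
\end{align}
\end{theorem}

Constants may depend on the system, on $K$, $z$ and $x_0$, but never on $T$. Theorem~\ref{thm1} requires no smallness, no stability or analyticity of the semigroup, and no strict complementarity. By Proposition~\ref{pro-disk}, estimate \eqref{exp-u} has no analogue for $q=\infty$.

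For bounded semigroups, in particular for conservative systems, we determine how much regularity is needed. Given $0<s\le1$, we say that $x_0$ is \emph{$s$-regular} if, for some $u_0\in K$, the solution $x^0$ of \eqref{CS} with the constant control $u_0$ satisfies
$$
\|x^0(a)-x_0\|=O(a^s)\qquad\text{as }a\to0^+.
$$
The sum of a feasible steady state and an element of the interpolation space $(\mH,\cD(A))_{s,\infty}$, $s<1$, is $s$-regular. If $Ax_0+Bu_0\in\mH$ for some $u_0\in K$, then $x_0$ is $1$-regular. Set
$$
\cE_T(t)=\int_t^{T-t}\big(\|x_T-\bar x\|^2+\|u_T-\bar u\|^2\big)\,d\tau,\qquad \gamma(s)=\frac{6s-1}{1-2s}.
$$

\begin{theorem}\label{thm2}
Assume \ref{H1}, \ref{H2} and $\sup_{t\ge0}\|e^{tA}\|<\infty$. Let $x_0$ be $s$-regular. The following holds for all large $T$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $s>1/2$, then \eqref{exp-x} and \eqref{exp-u} hold, and
\begin{equation}\label{exp-y}
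\|y_T(t)-\bar y\|\le c\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big)\qquad\forall t\in[0,T].
\end{equation}
\item If $1/6<s<1/2$, then $\cE_T(t)\le c\,t^{-\gamma(s)}$ for $1\le t\le T/2$.
\end{enumerate}
\end{theorem}

Both thresholds, and the exponent $\gamma(s)$, are optimal in this class of systems.

\begin{proposition}\label{pro-string}
Consider the string $p_{tt}=p_{\theta\theta}$ on $(0,1)$, $p(t,0)=0$, $p(t,1)=u(t)$, with $\mH=L^2\times H^{-1}$, $K=[-1,1]$, $C=\mathrm{id}$ and $z=0$. For every $s\in(0,1/2)$ there are $s$-regular initial states of arbitrarily small norm such that
$$
\|x(t)\|^2\ge c\,(1+t)^{-\gamma(s)-1}\qquad\forall t\ge0
$$
for all controls with values in $K$. Hence $\cE_T(t)\ge c\,t^{-\gamma(s)}$ for $1\le t\le T/3$. If $s\le1/6$, then $\cE_T(t)\to\infty$ as $T\to\infty$ for each $t$.
\end{proposition}

\begin{remark}
Take the wave equation on a smooth bounded domain with Dirichlet control on the boundary and $C=\mathrm{id}$. Let $K$ be a closed ball of $L^2(\partial\Omega)$ with $\bar u$ in its interior. Theorem~\ref{thm2}(a) applies to every $(p_0,p_1)\in H^1(\Omega)\times L^2(\Omega)$ with $p_0|_{\partial\Omega}\in K$, whatever its energy.
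\end{remark}

In dimension at least two, bounds that are also pointwise on the boundary do not satisfy \ref{H2}. The method still applies to them.

\begin{theorem}\label{thm3}
Let $\Omega\subset\R^n$, $n\ge2$, be a smooth bounded domain, let $\Gamma\subset\partial\Omega$ be open, and let $\mU=L^2(\Gamma)$ and $K=\{u:|u|\le1\text{ a.e.}\}$. With the boundary condition $p=u\mathbf 1_\Gamma$, consider either
\begin{itemize}
\item $p_{tt}=\Delta p$ in $\mH=L^2(\Omega)\times H^{-1}(\Omega)$, and set $m=1$; or
\item $ip_t+\Delta p=0$ in $\mH=H^{-1}(\Omega)$, with complex states and controls, and set $m=2$.
\end{itemize}
Assume \ref{H1}. Assume that the unconstrained equation is exactly controllable in some time from a subset $\Gamma_0\subset\Gamma$ with $\|\bar u\|_{L^\infty(\Gamma_0)}<1$, and that $Ax_0+Bu_0\in\cD(A^n)$ for some $u_0\in K$. Let $T$ be large. If $n=m=2$, then \eqref{exp-x}--\eqref{exp-y} hold. Otherwise,
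$$
\cE_T(t)\le c\,t^{-3m/(n-m)}\qquad\text{for }1\le t\le T/2.
$$
\end{theorem}

The controllability assumption holds under the geometric control condition on $\Gamma_0$ \cite{BLR,Leb}. The assumption on $x_0$ holds for any feasible steady state plus a smooth compactly supported perturbation.

\begin{remark}
We do not identify the best rate $\lambda$. For $s=1/2$, Theorem~\ref{thm2} only gives decay faster than every power. We do not know whether the polynomial rates of Theorem~\ref{thm3} are optimal.
\end{remark}

\subsection{Literature review}

Without constraints, the exponential turnpike property in infinite dimension goes back to Porretta and Zuazua \cite{PZ}; see also \cite{TZZ,GSS}, and \cite{GTZ} for the string with boundary control. General admissible control operators are treated in \cite{NT}, which is the starting point of this paper. For regularity results on unconstrained hyperbolic problems, see \cite{LT}.

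With constraints, integral and measure turnpike properties are known in considerable generality \cite{TZ,GH}. They give no decay rate in the distance to the endpoints of $[0,T]$. Convex control constraints in finite dimension are studied in \cite{EKPZ}, and the usual reduction to the unconstrained case by an interiority condition is discussed in \cite[Remark~4.3]{BCST}. Recent exponential estimates for hyperbolic boundary control concern dissipative systems, possibly with nonquadratic costs \cite{Yang}, or small classical solutions on gas networks \cite{GHSZ}. The polynomial turnpike of \cite{ZT} has a different cause from ours, namely weak actuation of high frequencies. We know of no earlier exponential turnpike theorem under pointwise-in-time constraints for general admissible control operators and systems that are not exponentially stable.

A related phenomenon is known for saturated damping. Decay can be arbitrarily slow for rough data \cite{CMM}, while strong solutions in two dimensions decay exponentially thanks to a critical interpolation inequality \cite{MV}. There, regularity is propagated by a forward evolution. An optimality system is a two-point boundary value problem, and Proposition~\ref{pro-disk} shows that it creates singularities from smooth data.

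\subsection{Main ideas of the proof}

Put $\xi=x_T-\bar x$ and $\eta=y_T-\bar y$. As in \cite{PZ,NT}, we use the nonincreasing function $\phi=\la\xi,\eta\ra$. Exponential decay follows if $|\phi(t)|$ is bounded by a multiple of the amount $E$ by which $\phi$ drops on a fixed window around $t$. Under constraints, $E$ controls the multiplier of the constraint only in $L^1$, while an estimate of $\eta(t)$ requires $L^2$. We therefore average $\eta$ over a time $h$, which costs a factor $h^{-1/2}$.

The averaging error involves $\la\xi(t)-\xi(t-a),\eta(t)\ra$ for $a\le h$. Up to the running cost, this is a backward difference version of the Hamiltonian. The Hamiltonian itself need not be defined when $B$ is unbounded. The key observation (Lemma~\ref{lem-mon}) is that its backward difference version is monotone in $t$, for every step $a$ and every convex $K$. It is thus bounded by its values at the two ends of the horizon, and these bounds are $O(a)$ for regular data. This gives
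$$
|\phi|\le c\big(E+h^{-1/2}E^{3/2}+h\big),
$$
and the choice $h\approx E$ closes the estimate with no power to spare. For rougher data, we bound the initial value by an induction on dyadic steps $a$.

Comparing a minimizer with its translates to gain half a derivative is a classical idea in elliptic problems \cite{Sav}. The parallelogram identity is used for turnpike estimates in \cite{NT}. Our dyadic induction is modelled on Marchaud's inequality for moduli of smoothness.

\subsection{Organization of the paper}

Section~\ref{sec2} collects optimality conditions and facts on null controls. Section~\ref{sec3} contains the monotonicity formula and its consequences. Theorems~\ref{thm1} and~\ref{thm3} are proved in Section~\ref{sec4}, Theorem~\ref{thm2} in Section~\ref{sec5}, and the two propositions in Section~\ref{sec6}.

From now on, $|\cdot|$ denotes the norms of $\mH$, $\mU$, $\mY$, the horizon $T$ is large, and $c$ may change from line to line. A \emph{trajectory} is a pair $(\zeta,w)$ with $w\in L^2$ and $\zeta'=A\zeta+Bw$; no constraint is implied. Null controls are extended by zero to $\R$. We fix $\rho\in C_c^\infty(0,1)$ with $\rho\ge0$ and $\int\rho=1$, and set $\rho_h=h^{-1}\rho(\cdot/h)$.

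\section{Optimality conditions and null controls}\label{sec2}

We use the following integration by parts \cite[Lemma~2.1]{NT}. Let $y'=-A^*y-f$ on $(t_1,t_2)$, with $y(t_2)\in\mH$ and $f\in L^1((t_1,t_2);\mH)$. Then $B^*y\in L^2((t_1,t_2);\mU)$ depends continuously on $(y(t_2),f)$, and every trajectory satisfies
\begin{equation}\label{ibp}
\la\zeta(t_1),y(t_1)\ra-\la\zeta(t_2),y(t_2)\ra=\int_{t_1}^{t_2}\big(\la\zeta,f\ra-\la w,B^*y\ra\big)\,dt.
\end{equation}
Splitting a trajectory into its free and controlled parts, we get from \ref{H1} and admissibility that
\begin{equation}\label{obs}
|\zeta(t)|^2\le c\int_{t-T_0}^t\big(|C\zeta|^2+|w|^2\big)\,d\tau .
\end{equation}
Under \ref{H2}, the null control of minimal norm defines an operator $\Lambda_0\in\cL(\mH,L^2((0,T_0);\mW))$.

\begin{lemma}\label{lem-stat}
Under \ref{H1}, problem \eqref{PS} has a unique solution. If \ref{H2} also holds, there is $\bar y\in\cD(A^*)$ such that, with $\bar\mu=-\bar u-B^*\bar y$,
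\begin{equation}\label{KKT}
A^*\bar y=-C^*(C\bar x-z),\qquad\la\bar\mu,k-\bar u\ra\le0\quad\forall k\in K.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{obs} for constant trajectories, $|Cx|^2+|u|^2$ is coercive on the closed subspace $\{Ax+Bu=0\}$. This gives the first claim.

Let $P$ be the orthogonal projection onto $\mW$. For $y\in\cD(A^*)$, apply \eqref{ibp} to the constant function $y$ and to the trajectory starting from $y$ with control $\Lambda_0y$. This gives $|y|\le c(|A^*y|+|PB^*y|)$. Hence $y\mapsto(A^*y,PB^*y)$ has closed range, and its adjoint $(x,w)\mapsto Ax+Bw$ maps $\mH\times\mW$ onto $\cD(A^*)'$. By optimality, $(C^*(C\bar x-z),P\bar u)$ is orthogonal to the kernel of this adjoint. So there is $\bar y$ satisfying the first relation in \eqref{KKT} and $P\bar\mu=0$.

Given $k\in K$, choose $(x,w)\in\mH\times\mW$ with $Ax+B(k-\bar u+w)=0$. By convexity, $\bar u+\epsilon(k-\bar u+w)\in K$ for small $\epsilon>0$. Optimality yields
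$$
0\le\la C\bar x-z,Cx\ra+\la\bar u,k-\bar u+w\ra=-\la\bar\mu,k-\bar u\ra.\qedhere
$$
\end{proof}

By \eqref{ibp}, the first-order condition for \eqref{PT} says that $u_T(t)$ is the projection of $-B^*y_T(t)$ onto $K$. Thus $\mu=-u_T-B^*y_T\in L^2((0,T);\mU)$ satisfies, for a.e.\ $t$,
\begin{equation}\label{normal}
\la\mu(t),k-u_T(t)\ra\le0\qquad\forall k\in K.
\end{equation}
Set
$$
\xi=x_T-\bar x,\qquad v=u_T-\bar u,\qquad\eta=y_T-\bar y,\qquad\nu=\mu-\bar\mu.
$$
Then $(\xi,v)$ is a trajectory, $\eta'=-A^*\eta-C^*C\xi$, $\eta(T)=-\bar y$, and $B^*\eta=-v-\nu$. For every trajectory on $[t_1,t_2]\subset[0,T]$, we obtain
\begin{equation}\label{dual}
\la\zeta(t_1),\eta(t_1)\ra-\la\zeta(t_2),\eta(t_2)\ra=\int_{t_1}^{t_2}\big(\la C\zeta,C\xi\ra+\la w,v+\nu\ra\big)\,dt.
\end{equation}

We also need a form of the known principle that regular states have regular null controls; compare \cite{EZ,TW}.

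\begin{lemma}\label{lem-null}
Under \ref{H2}, there is $\Lambda\in\cL(\mH,L^2((0,T_0+1);\mW))$ such that $\Lambda x$ steers $x$ to $0$ in time $T_0+1$, and
$$
\|\Lambda x\|_{L^\infty}^2\le c\,|x|\,(|x|+|Ax|)\qquad\forall x\in\cD(A).
$$
\end{lemma}

\begin{proof}
Set $\Lambda x=\int\rho(a)\,(\Lambda_0e^{aA}x)(\cdot-a)\,da$. This is an average of null controls of $x$. If $x\in\cD(A)$, integration by parts in $a$ gives
$$
(\Lambda x)'=\int\big(\Lambda_0e^{aA}(\rho'(a)x+\rho(a)Ax)\big)(\cdot-a)\,da\quad\text{in }L^2(\R;\mW).
$$
We conclude with $\|w\|_{L^\infty}^2\le2\|w\|_{L^2}\|w'\|_{L^2}$.
\end{proof}

\section{A monotone substitute for the Hamiltonian}\label{sec3}

To cover Theorem~\ref{thm3} as well, in this section we assume \ref{H1}, the existence of $\bar y$ satisfying \eqref{KKT}, and the following condition for some $\sigma\ge1/2$.
\begin{enumerate}
\item[$\bf(S_\sigma)$] There are a Banach space $\mW$, continuously embedded in $\mU$, and $r>0$ such that $\bar u+w\in K$ whenever $\|w\|_\mW\le r$. Every $x\in\mH$ has a null control $w\in L^2((0,T_0);\mU)$ with
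$$
\|w\|_{L^2}\le c|x|,\qquad\sup_{t\in\R}\|(w*\rho_h)(t)\|_\mW\le c\,h^{-\sigma}|x|\quad\forall h\in(0,1].
$$
\end{enumerate}
By the Cauchy--Schwarz inequality, \ref{H2} implies $\bf(S_{1/2})$. Define
$$
L(\zeta,w)=\tfrac12|C\zeta|^2+\tfrac12|w|^2-\la\bar\mu,w\ra,\qquad Q=|C\xi|^2+|v|^2+\la\nu,v\ra,\qquad\phi=\la\xi,\eta\ra.
$$
By \eqref{KKT} and \eqref{normal}, both $\la\mu,v\ra$ and $-\la\bar\mu,v\ra$ are nonnegative. Hence $0\le L(\xi,v)\le Q$. If $\|w\|_\mW\le r$, the choice $k=\bar u\pm w$ gives $\la\bar\mu,w\ra=0$ and $|\la\mu,w\ra|\le\la\mu,v\ra$. Therefore
\begin{equation}\label{L1}
|\la\nu(t),w\ra|\le r^{-1}Q(t)\,\|w\|_\mW\qquad\forall w\in\mW.
\end{equation}
By \eqref{dual}, $\phi'=-Q$. We set
$$
I=\int_0^T\big(|C\xi|^2+|v|^2\big)\,dt,\qquad F(t)=\int_t^{T-t}Q\,d\tau=\phi(t)-\phi(T-t)\quad(0\le t\le T/2),
$$
and $F(t)=0$ for $t>T/2$.

\subsection{The monotonicity formula}

For $0<a\le1$ and $a\le t\le T$, define
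\begin{gather*}
\Theta_a(t)=\la\xi(t)-\xi(t-a),\eta(t)\ra+\int_{t-a}^tL(\xi,v)\,d\tau,\\
D_a^2=\int_a^T\big(|C\xi(t)-C\xi(t-a)|^2+|v(t)-v(t-a)|^2\big)\,dt.
\end{gather*}
Fix $u_0\in K$, let $x^0$ solve \eqref{CS} with the constant control $u_0$, and set
$$
d_a=x^0(a)-x_0,\qquad g(a)=\la d_a,\eta(a)\ra,\qquad\omega(a)=a+\max\{g(a),0\}.
$$

\begin{lemma}\label{lem-mon}
For a.e.\ $t\in(a,T)$,
\begin{equation}\label{mon}
-\Theta_a'(t)=\tfrac12|C\xi(t)-C\xi(t-a)|^2+\tfrac12|v(t)-v(t-a)|^2+\la\mu(t),v(t)-v(t-a)\ra,
\end{equation}
and the three terms on the right are nonnegative. Moreover,
\begin{equation}\label{Theta}
D_a^2+\max_{[a,T]}|\Theta_a|\le c\,\omega(a).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\zeta,w)$ be a trajectory with $\bar u+w(t)\in K$. Applying \eqref{dual} to $(\xi-\zeta,v-w)$ and expanding the squares, we get
\begin{equation}\label{compare}
\frac{d}{dt}\la\xi-\zeta,\eta\ra+L(\xi,v)-L(\zeta,w)=-\tfrac12|C(\xi-\zeta)|^2-\tfrac12|v-w|^2-\la\mu,v-w\ra.
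\end{equation}
Here $\la\mu,v-w\ra\ge0$ by \eqref{normal}. The choice $(\zeta,w)=(\xi,v)(\cdot-a)$ gives \eqref{mon}.

Next take $(\zeta,w)=(x^0-\bar x,u_0-\bar u)$ and integrate \eqref{compare} over $(0,a)$. Since $\zeta(0)=\xi(0)$ and $\zeta(a)=\xi(0)+d_a$, we obtain
$$
\Theta_a(a)\le g(a)+\int_0^aL(\zeta,w)\,dt\le g(a)+ca.
$$
At the other end, \eqref{KKT} gives $-\frac{d}{dt}\la\xi,\bar y\ra=\la C\xi,C\bar x-z\ra+\la v,\bar u+\bar\mu\ra$. As $\eta(T)=-\bar y$,
$$
\Theta_a(T)=\frac12\int_{T-a}^T\big(|Cx_T-z|^2+|u_T|^2-\bar J\big)\,dt\ge-\frac{a\bar J}{2}.
$$
By \eqref{mon}, $\Theta_a$ is nonincreasing and $D_a^2\le2(\Theta_a(a)-\Theta_a(T))$. This proves \eqref{Theta}.
\end{proof}

\subsection{The decay inequality}

\begin{proposition}\label{pro-key}
Let $\ell=2T_0+2$ and $E(t)=F(t)-F(t+\ell)$. For all $t\ge0$ and $h\in(0,1]$,
\begin{equation}\label{key}
F(t+\ell)\le c\Big(E(t)+h^{-\sigma}E(t)^{3/2}+\sup_{0<a\le h}\omega(a)\Big).
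\end{equation}
\end{proposition}

\begin{proof}
Let $T_0\le t\le T-T_0-1$, and put
$$
M=\int_{t-T_0}^{t+T_0+1}Q\,d\tau,\qquad\eta_h(t)=\int\rho_h(a)\,\eta(t+a)\,da.
$$
Given $x\in\mH$, let $w$ be the null control from $\bf(S_\sigma)$ and $\zeta$ its state, extended by zero outside $[0,T_0]$. Apply \eqref{dual} to this trajectory started at time $t+a$, and average in $a$:
$$
\la x,\eta_h(t)\ra=\int_0^{T_0+1}\Big(\la C(\zeta*\rho_h)(\tau),C\xi(t+\tau)\ra+\la(w*\rho_h)(\tau),(v+\nu)(t+\tau)\ra\Big)\,d\tau.
$$
Using \eqref{L1} for the term with $\nu$, we deduce that
\begin{equation}\label{etah}
|\eta_h(t)|\le c\big(M^{1/2}+h^{-\sigma}M\big).
\end{equation}
By \eqref{obs}, $|\xi(t)|\le cM^{1/2}$. The definition of $\Theta_a$ and $\phi'=-Q$ give
$$
\phi(t)=\la\xi(t),\eta(t+a)\ra+\Theta_a(t+a)+\int_t^{t+a}\big(Q-L(\xi,v)\big)\,d\tau.
$$
We average against $\rho_h(a)$ and use \eqref{Theta}:
\begin{equation}\label{phi}
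|\phi(t)|\le c\Big(M+h^{-\sigma}M^{3/2}+\sup_{0<a\le h}\omega(a)\Big).
\end{equation}

Now let $t\ge0$. If $t+\ell>T/2$, then \eqref{key} is trivial. Otherwise apply \eqref{phi} at the times $t+\ell/2$ and $T-t-\ell/2$. For both, $M\le E(t)$. Since $F(t+\ell)\le\phi(t+\ell/2)-\phi(T-t-\ell/2)$, we obtain \eqref{key}.
\end{proof}

\begin{corollary}\label{cor}
Suppose that, for some $T_1\ge0$ and $c_1>0$ independent of $T$,
\begin{equation}\label{apriori}
I+\int_{T_1}^TQ\,dt\le c_1,\qquad\omega(a)\le c_1a\quad\forall a\in(0,1].
\end{equation}
If $\sigma=1/2$, then \eqref{exp-x} and \eqref{exp-u} hold, and so does \eqref{exp-y} when the semigroup is bounded. If $\sigma>1/2$, then $\cE_T(t)\le c\,t^{-3/(2\sigma-1)}$ for $1\le t\le T/2$.
\end{corollary}

\begin{proof}
By \eqref{obs} and admissibility, $\sup|\xi|$ and $\cE_T(0)$ are bounded. Moreover,
\begin{equation}\label{FtoE}
|\xi(t)|^2+|\xi(T-t)|^2+\cE_T(t)\le c\,F(t-T_0)\qquad\text{for }T_0\le t\le T/2.
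\end{equation}
Let $\beta=(2\sigma-1)/3$ and $t\ge T_1$. In \eqref{key} choose $h=(E(t)/c_1)^{1/(1+\beta)}$, or let $h\to0$ if $E(t)=0$. This gives
\begin{equation}\label{rec}
F(t+\ell)^{1+\beta}\le c\big(F(t)-F(t+\ell)\big).
\end{equation}

Suppose that $\sigma>1/2$. As long as $F(t+\ell)>0$, the difference $F(t+\ell)^{-\beta}-F(t)^{-\beta}$ is bounded below by a positive constant. This follows from $F(t)\le c_1$ if $F(t+\ell)\le F(t)/2$, and from \eqref{rec} otherwise. Hence $F(t)\le ct^{-1/\beta}$ for $t\ge T_1+1$, and \eqref{FtoE} concludes.

Suppose that $\sigma=1/2$. Then \eqref{rec} reads $F(t+\ell)\le\frac{c}{c+1}F(t)$. So $F(t)\le ce^{-2\lambda t}$ for $t\ge T_1$ and some $\lambda>0$. By \eqref{FtoE}, we get \eqref{exp-x} and $\cE_T(t)\le ce^{-2\lambda t}$.

To prove \eqref{exp-u}, let $v_h(t)=h^{-1}\int_t^{t+h}v$ on $(0,T-1)$. Since $D_a\le ca^{1/2}$, we have
$$
\|v_h-v_{h/2}\|_{L^2}\le ch^{1/2},\qquad\|v_h-v_{h/2}\|_{L^\infty}\le c,
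$$
and so $\|v_h-v_{h/2}\|_{L^q}\le ch^{1/q}$. Summing over $h=2^{-j}$, and using backward averages near $T$, we find $\|v\|_{L^q(0,T)}\le c_q$ for $2\le q<\infty$. Then \eqref{exp-u} follows from
$$
\int_t^{T-t}|v|^q\le\cE_T(t)^{1/2}\,\|v\|_{L^{2q-2}(0,T)}^{q-1}.
$$

Finally, let the semigroup be bounded. As $\xi$ is bounded,
\begin{equation}\label{yend}
|\eta(T)-\eta(T-a)|=|y_T(T-a)|\le ca.
\end{equation}
Duhamel's formula for $\eta(\cdot+a)-\eta$ then gives
\begin{equation}\label{deta}
|\eta(t+a)-\eta(t)|\le c\big(a+\sqrt{T-t}\,D_a\big).
\end{equation}
For $T/2\le t\le T-T_0-1$, combine this with \eqref{etah}, taking $h=e^{-2\lambda(T-t)}$. Since $M\le ch$, we get $|\eta(t)|\le c\sqrt{1+T-t}\,e^{-\lambda(T-t)}$. On $[T-T_0-1,T]$, the function $\eta$ is bounded. For $t\le T/2$, we have $|\eta(t)|\le c|\eta(T/2)|+c\int_t^{T/2}|\xi|$. This proves \eqref{exp-y} after decreasing $\lambda$.
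\end{proof}

\section{Proofs of Theorems \ref{thm1} and \ref{thm3}}\label{sec4}

\subsection{A priori bounds}

\begin{lemma}\label{lem-ap}
In the setting of Section~\ref{sec3}, assume that $x_0$ can be steered to $\bar x$ in time $T_1$ by a control with values in $K$. Assume that $x_1=Ax_0+Bu_0$ belongs to $\mH$, and that $e^{(T_1+1)A}x_1$ can be steered to $0$ in finite time by a control that is bounded in $\mW$. Then \eqref{apriori} holds.
\end{lemma}

\begin{proof}
Let $(\zeta,w)$ be a trajectory on $[0,T_1]$ from $\xi(0)$ to $0$ with $\bar u+w\in K$. By \eqref{normal}, $\la w,\mu\ra\le\la v,\mu\ra$. Hence \eqref{dual} gives
$$
\phi(0)\le c+cI^{1/2}+\int_0^{T_1}\la\mu,v\ra\,dt.
$$
By \eqref{obs}, $-\phi(T)=\la\xi(T),\bar y\ra\le cI^{1/2}$. Insert these bounds in $\int_0^TQ=\phi(0)-\phi(T)$. The integral of $\la\mu,v\ra$ over $(0,T_1)$ cancels, and
$$
I+\int_{T_1}^T\la\nu,v\ra\,dt\le c+cI^{1/2}.
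$$
This proves the first bound in \eqref{apriori}.

Let $(\zeta_1,w_1)$ be a trajectory from $x_1$ to $0$ whose control vanishes on $(0,T_1+1)$ and is bounded in $\mW$. For $0\le\tau\le a\le1$, apply \eqref{dual} to $(\zeta_1,w_1)(\cdot-a+\tau)$, from time $a$ until the state vanishes. With \eqref{L1}, this yields
$$
|\la e^{\tau A}x_1,\eta(a)\ra|\le cI^{1/2}+c\int_{T_1}^TQ\,dt\le c.
$$
Since $d_a=\int_0^ae^{\tau A}x_1\,d\tau$, we obtain $g(a)\le ca$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Lemma~\ref{lem-stat} and \ref{H2} put us in the setting of Section~\ref{sec3} with $\sigma=1/2$. By (i), $e^{(T_1+1)A}x_1$ belongs to $\cD(A)$, so it has a bounded null control with values in $\mW$ by Lemma~\ref{lem-null}. Lemma~\ref{lem-ap} and Corollary~\ref{cor} give the result. \qed

\subsection{Proof of Theorem \ref{thm3}}

For both equations, $A$ is skew-adjoint and invertible, and $B$ is admissible \cite{TW}. Set $\bar y=-(A^*)^{-1}C^*(C\bar x-z)$. Then \eqref{KKT} is the first-order condition for \eqref{PS}, written with $x=-A^{-1}Bu$. Let $\mW=L^\infty(\Gamma_0)$, with extension by zero, and let $r=1-\|\bar u\|_{L^\infty(\Gamma_0)}$ and $\sigma=n/(2m)$.

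\emph{Step 1: condition $\bf(S_\sigma)$.}
Up to a factor of modulus one, $B^*\psi$ is the normal derivative on $\Gamma$ of $f=(-\Delta_D)^{-1}\psi$; for the wave equation, $(-\Delta_D)^{-1}$ is applied to the second component of $\psi$. Elliptic regularity gives $\|f\|_{H^1}\le c|\psi|$ and $\|f\|_{H^{1+mn}}\le c|A^n\psi|$. The Gagliardo--Nirenberg inequality for $\nabla f$ yields
\begin{equation}\label{GN}
\|B^*\psi\|_{L^\infty(\Gamma)}\le c\,|\psi|^{1-\frac1{2m}}\,|A^n\psi|^{\frac1{2m}}.
\end{equation}
Enlarge $T_0$ if necessary. By exact controllability from $\Gamma_0$, there is a nonnegative $\chi\in C_c^\infty(0,T_0)$ for which the Gramian $G=\int\chi(t)e^{-tA}B\mathbf 1_{\Gamma_0}B^*e^{tA}\,dt$ is invertible. Then $w(t)=-\chi(t)\mathbf 1_{\Gamma_0}B^*e^{tA}G^{-1}x$ is a null control of $x$, and $\|w\|_{L^2}\le c|x|$. We have
$$
(w*\rho_h)(t)=-\mathbf 1_{\Gamma_0}B^*\psi,\qquad\psi=\int\rho_h(t-\tau)\chi(\tau)e^{\tau A}G^{-1}x\,d\tau.
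$$
Here $|\psi|\le c|x|$, and integration by parts gives $|A^n\psi|\le ch^{-n}|x|$. So \eqref{GN} implies $\bf(S_\sigma)$.

\emph{Step 2: bounded null controls.}
The control $w*\rho_h$ steers $R_hx$ to $0$ in time $T_0+1$, where $R_h=\int\rho_h(a)e^{-aA}\,da$. On the spectral subspace $\{|A|\le1/(2h)\}$ we have $\|R_h-\mathrm{id}\|\le1/2$. Hence every $x$ in this subspace has a null control bounded in $\mW$ by $ch^{-\sigma}|x|$. Since $\sigma<n$, a dyadic spectral decomposition shows that every $x\in\cD(A^n)$ has a null control in time $T_0+1$ that is bounded in $\mW$ by $c|A^nx|$.

\emph{Step 3: steering under the constraint.}
Let $\chi_1:[0,1]\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ near $1$. Let $\zeta$ start from $x_0-\bar x$ with the control $\chi_1(u_0-\bar u)$, which takes values in $K-\bar u$. Then $\zeta'$ is the state starting from $x_1=Ax_0+Bu_0$ with the control $\chi_1'(u_0-\bar u)\in C_c^\infty((0,1);\mU)$. Thus $A\zeta(1)=\zeta'(1)\in\cD(A^n)$.

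Next take $N$ consecutive intervals of length $T_0+1$. On each of them, use Step 2 to cancel the fraction $1/N$ of the free evolution of $\zeta(1)$. The final state is $0$, and the control is bounded in $\mW$ by $c/N$, which is at most $r$ for large $N$. So $x_0$ can be steered to $\bar x$ by a control with values in $K$.

Lemma~\ref{lem-ap} and Corollary~\ref{cor} now apply. If $n=m=2$, then $\sigma=1/2$. Otherwise $3/(2\sigma-1)=3m/(n-m)$. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec5}

In this section \ref{H1} and \ref{H2} hold, the semigroup is bounded, and $\sigma=1/2$. We write
$$
\|x\|_s=|x|+\sup_{0<b\le1}b^{-s}|e^{bA}x-x|.
$$

\subsection{Small controls for rough states}

\begin{lemma}\label{lem-slow}
Let $1/6<s<1/2$, $\gamma=\gamma(s)$, and $R,\delta>0$. There is $c_\delta>0$, depending also on $s$ and $R$, with the following property. For $\|x\|_s\le R$, $\tau\ge1$ and $T>0$, there is a trajectory $(\zeta,w)$ on $[0,T]$ with $\zeta(0)=x$, $w(t)\in\mW$, $|w(t)|\le\delta$, and
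\begin{equation}\label{slow}
\sup|\zeta|\le c|x|,\qquad\int_0^T\big(|\zeta|^2+|w|^2\big)\,dt\le c_\delta\big(\tau|x|^2+\tau^{-\gamma}\big).
\end{equation}
Either $w=0$, or $T>12(\tau+T_0+1)$ and $w$ is supported in $[\tau,T/3]$.
\end{lemma}

\begin{proof}
If $T\le12(\tau+T_0+1)$, take $w=0$. Otherwise, let $S_jx=2^j\int_0^{2^{-j}}e^{bA}x\,db$ for $j\ge0$, let $S_{-1}x=0$, and put $f_j=S_jx-S_{j-1}x$. Then
$$
|x-S_jx|+|f_j|\le c\min\{|x|,2^{-js}\},\qquad|f_j|+|Af_j|\le c\,2^{j(1-s)}.
$$
By Lemma~\ref{lem-null}, $\|\Lambda e^{tA}f_j\|_{L^\infty}\le c_22^{j(1/2-s)}$ for all $t\ge0$. Set $N_j=\lceil c_22^{j(1/2-s)}/\delta\rceil$.

Let $w=0$ on $(0,\tau)$, and divide $(\tau,\infty)$ into intervals of length $T_0+1$. Assign the first $N_0$ of them to $f_0$, the next $N_1$ to $f_1$, and so on. On an interval assigned to $f_j$ and starting at time $t$, use the control $N_j^{-1}(\Lambda e^{tA}f_j)(\cdot-t)$. Stop at the end of the last interval contained in $[\tau,T/3]$, and let $w=0$ afterwards. Then $|w|\le\delta$.

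At the start $t$ of an interval assigned to $f_j$, the state is $e^{tA}(x-S_jx+\vartheta f_j)$ for some $\vartheta\in[0,1]$. So on this interval both $\sup|\zeta|$ and $\|w\|_{L^2}$ are at most $c\min\{|x|,2^{-js}\}$. Every time $t$ in this interval satisfies $t-\tau\le c_\delta2^{j(1/2-s)}$. Since $\gamma+1=4s/(1-2s)$, this gives
$$
2^{-2js}\le c_\delta(t-\tau)^{-\gamma-1}.
$$
The stopping time exceeds $\tau+T/4$, so $|\zeta|^2\le c_\delta T^{-\gamma-1}$ afterwards. We use the bound $c|x|$ up to time $2\tau+T_0+1$ and the decaying bounds after it. As $\gamma>0$, this gives \eqref{slow}.
\end{proof}

\subsection{A dyadic inequality}

Let $x_0$ be $s$-regular with $1/6<s<1/2$, and let $u_0$ be the corresponding control value. Below, $c$ does not depend on $a$, $\tau$ or $\delta$. Since the control $u_0$ is constant,
\begin{equation}\label{cocycle}
d_{a+b}=e^{bA}d_a+d_b=e^{aA}d_b+d_a.
\end{equation}
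Thus $(e^{bA}-\mathrm{id})d_a=(e^{aA}-\mathrm{id})d_b$, and $\|d_a\|_s\le c$ for $a\le1$. By admissibility, $(e^{bA}-\mathrm{id})\xi(0)=d_b+O(b^{1/2})$, so $\|\xi(0)\|_s<\infty$.

Apply Lemma~\ref{lem-slow} to $\xi(0)$ with $\tau=1$ and $\delta=r/2$. By \eqref{dual}, \eqref{L1} and \eqref{obs},
$$
F(0)=\phi(0)-\phi(T)\le c+cI^{1/2}+\tfrac12F(0).
$$
Since $I\le F(0)<\infty$, it follows that $F(0)$ is bounded. The same lemma, applied to $d_a$ and started at time $a$, then bounds $g(a)$. In summary,
\begin{equation}\label{bounds}
F(0)+\sup_{[0,T]}|\xi|+\sup_{0<a\le1}\omega(a)\le c.
\end{equation}
In particular, \eqref{yend} holds.

\begin{lemma}\label{lem-dyadic}
For $0<a\le1/2$, $\tau\ge1$ and $\delta>0$, with $\gamma=\gamma(s)$,
\begin{equation}\label{dyadic}
2\omega(a)\le\omega(2a)+ca|d_a|+c_\delta\,\omega(a)^{1/2}\big(\tau|d_a|^2+\tau^{-\gamma}\big)^{1/2}+\frac{2\delta}{r}F(\tau).
\end{equation}
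\end{lemma}

\begin{proof}
By \eqref{cocycle}, $d_{2a}=e^{aA}d_a+d_a$. By \eqref{dual} with zero control, $\la e^{aA}d_a,\eta(2a)\ra=g(a)+O(a|d_a|)$. Hence
\begin{equation}\label{second}
g(2a)-2g(a)=\la d_a,\eta(2a)-\eta(a)\ra+O(a|d_a|).
\end{equation}
Let $(\zeta,w)$ be given by Lemma~\ref{lem-slow} for $x=d_a$. Write $[f](t)=f(t+2a)-f(t+a)$. Apply \eqref{dual} to this trajectory started at $2a$ and at $a$, and subtract:
$$
\la d_a,\eta(2a)-\eta(a)\ra=\la\zeta(T-2a),\eta(T)-\eta(T-a)\ra+\int_0^{T-2a}\big(\la C\zeta,C[\xi]\ra+\la w,[v]\ra+\la w,[\nu]\ra\big)\,dt.
$$
The boundary term is $O(a|d_a|)$ by \eqref{yend} and \eqref{slow}. The first two terms in the integral contribute at most $c_\delta D_a(\tau|d_a|^2+\tau^{-\gamma})^{1/2}$ in absolute value, and $D_a^2\le c\,\omega(a)$. The support of $w$, shifted by $a$ or $2a$, lies in $[\tau,T-\tau]$. So by \eqref{L1} the last term contributes at most $2\delta F(\tau)/r$. Inserting these bounds in \eqref{second} proves \eqref{dyadic}.
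\end{proof}

\subsection{Proof of assertion (b)}

Fix $\kappa\in(2^{2s},2)$. By $|d_a|\le ca^s$ and Young's inequality, \eqref{dyadic} implies
$$
\kappa\,\omega(a)\le\omega(2a)+c_\delta\big(\tau a^{2s}+\tau^{-\gamma}\big)+c\,\delta F(\tau).
$$
We iterate until the step lies in $(1/2,1]$ and then use \eqref{bounds}. As $\kappa>2^{2s}$, the geometric series converge, and
\begin{equation}\label{omega}
\omega(a)\le c_\delta\big(\tau a^{2s}+\tau^{-\gamma}\big)+c\,\delta F(\tau)\qquad\forall a\in(0,1].
\end{equation}

Let $\tau\ge2\ell$ with $F(\tau)>0$. Among the times $t=\tau+k\ell$, $0\le k<\lfloor\tau/\ell\rfloor$, one satisfies $E(t)\le2\ell F(\tau)/\tau$. Apply \eqref{key} at this time with
$$
h=\frac{F(\tau)}{\delta^2\tau^3}.
$$
By \eqref{bounds}, $h\le1$ once $\tau$ exceeds some $\tau_\delta\ge1/\delta$ independent of $T$. Since $t+\ell\le2\tau$, we get from \eqref{omega}
$$
F(2\tau)\le c\,\delta F(\tau)+c_\delta\big(\tau^{1-6s}F(\tau)^{2s}+\tau^{-\gamma}\big)\le c\,\delta F(\tau)+c_\delta\tau^{-\gamma}.
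$$
The last step is Young's inequality with exponents $1/(2s)$ and $1/(1-2s)$. The resulting bound is trivial if $F(\tau)=0$.

Now fix $\delta$ so that $c\,\delta\le2^{-\gamma-1}$. Then $(2\tau)^\gamma F(2\tau)\le\frac12\tau^\gamma F(\tau)+c$ for $\tau\ge\tau_\delta$. With \eqref{bounds}, this gives
\begin{equation}\label{poly}
F(\tau)\le c\,\tau^{-\gamma}\qquad\forall\tau\ge1.
\end{equation}
Assertion (b) follows from \eqref{FtoE}, and from the bound on $\cE_T(0)$ when $t$ is bounded. \qed

\subsection{Proof of assertion (a)}

Let $s=1/2+\epsilon$ with $\epsilon>0$. Then $x_0$ is $s'$-regular for every $s'<1/2$, with the same $u_0$. So \eqref{bounds} holds, and \eqref{dyadic} and \eqref{poly} hold with arbitrarily large $\gamma$. Choose $\gamma$ with $\gamma\epsilon\ge1+\epsilon$, and take $\delta=1$ and $\tau=a^{-\epsilon}$. Then
$$
a|d_a|+\tau|d_a|^2+\tau^{-\gamma}+F(\tau)\le c\,a^{1+\epsilon}.
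$$
Since $a\le\omega(a)$, inequality \eqref{dyadic} becomes
$$
\big(1-c\,a^{\epsilon/2}\big)\frac{\omega(a)}{a}\le\frac{\omega(2a)}{2a}.
$$
Fix $a_0\le1/2$ with $ca_0^{\epsilon/2}\le1/2$. Along any dyadic sequence in $(0,a_0]$, the product of the factors $1-ca^{\epsilon/2}$ is bounded below by a positive constant. For $a\ge a_0$ we use \eqref{bounds}. Hence $\omega(a)\le ca$ on $(0,1]$. So \eqref{apriori} holds with $T_1=0$, and Corollary~\ref{cor} completes the proof. \qed

\section{Proofs of Propositions \ref{pro-disk} and \ref{pro-string}}\label{sec6}

In both examples $A$ is skew-adjoint and the system is exactly controllable \cite{TW}. Thus \ref{H1} and \ref{H2} hold with $\mW=\mU$.

\subsection{Proof of Proposition \ref{pro-disk}}

Let $2N<T<2N+2$ with $N$ a large integer. By uniqueness and rotation invariance, $u_T(t)$ is constant on the circle. Let $u(t)$ be its coordinate along the normalized constant function, and extend $u$ by zero outside $(0,T)$.

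\emph{Step 1: an integral equation.}
Let $\varphi_k$ be the normalized radial Dirichlet eigenfunctions. Their eigenvalues are $j_k^2$, where $j_k=(k-\frac14)\pi+O(1/k)$ is the $k$-th zero of the Bessel function $J_0$. By Rellich's identity, the normal derivative of $\varphi_k$ has squared norm $2j_k^2$ in $L^2(\partial\Omega)$. After complexification, the unit radial eigenvectors $2^{-1/2}(\varphi_k,\pm ij_k\varphi_k)$ of $A$ therefore have images of norm one under $B^*$.

Insert Duhamel's formula for $x_T$ into $y_T(t)=\int_t^Te^{(t-\tau)A}(x_T(\tau)-z)\,d\tau$. The relation $u=-B^*y_T$ becomes
\begin{equation}\label{inte}
u(t)+\int_0^T\big(T-t-(\tau-t)_+\big)\,S(t-\tau)\,u(\tau)\,d\tau=\int_{t-T}^0B^*e^{\tau A}z\,d\tau\qquad\text{on }(0,T),
\end{equation}
where $S(t)=2\sum_{k\ge1}\cos(j_kt)$. The integral on the left is the $L^2$ limit of the integrals with partial sums of $S$. By admissibility, the right side belongs to $H^1(0,T)$.

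Let $\chi\in C_c^\infty(\R)$ equal $1$ on $[-T,T]$, and let $\psi(t)$ be either $\chi(t)$ or $(-t)_+\chi(t)$. The Fourier transform $\hat\psi(\beta)=\int\psi(t)e^{-i\beta t}dt$ and its derivative are $O((1+|\beta|)^{-2})$. Hence $\widehat{\psi S}(\beta)=\sum_{k,\pm}\hat\psi(\beta\mp j_k)$ is bounded. As $\beta\to+\infty$, Poisson's formula gives
$$
\widehat{\psi S}(\beta)=\sum_{k\in\mathbb Z}\hat\psi\big(\beta+\tfrac\pi4-k\pi\big)+O(1/\beta)=2\sum_{l\in\mathbb Z}\psi(2l)(-i)^le^{-2il\beta}+O(1/\beta).
$$
Negative $\beta$ are obtained by conjugation. Let $\cH$ be the Hilbert transform, with symbol $-i\operatorname{sgn}\beta$. We have shown that
\begin{equation}\label{param}
(\psi S)*u-2\sum_l\psi(2l)\,(\cH^lu)(\cdot-2l)\in H^1(\R).
\end{equation}

\emph{Step 2: singularities at even times.}
Write $f\equiv f'$ if $f-f'$ is $H^1$ near $0$. For functions in $L^2(\R)$, the operator $\cH$ preserves this relation and commutes with smooth cutoffs modulo $H^1$. For $0\le l,m\le N$, put
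$$
b_l(t)=(\cH^{-l}u)(2l+t),\qquad G_{ml}(t)=2\big(T-t-2\max\{m,l\}\big).
$$
Insert \eqref{param} in \eqref{inte} and evaluate at $2m+t$, for small $t$. Terms in which a power of $\cH$ applied to $u$ is evaluated near a point outside $[0,T]$ are smooth. After applying $\cH^{-m}$, we obtain
\begin{equation}\label{system}
b_m+\sum_{l=0}^NG_{ml}\,b_l\equiv0\qquad(1\le m\le N).
\end{equation}
For $m=0$, the same expression is $H^1$ on an interval $(0,\delta)$.

The matrix $G(t)$ is the Gram matrix of the functions $\sqrt2\,\mathbf 1_{(2m,T-t)}$, so it is nonnegative. There is therefore a unique smooth vector $\alpha(t)$ with $\alpha_0=1$ and $((\mathrm{id}+G)\alpha)_m=0$ for $1\le m\le N$. By \eqref{system}, $b_m\equiv\alpha_mb_0$. The relation for $m=0$ then says that $\la(\mathrm{id}+G)\alpha,\alpha\ra\,u$ is $H^1$ on a right neighbourhood of $0$. The coefficient is positive, so the same is true of $u$, and $b_0\equiv u(0^+)\mathbf 1_{(0,1)}$. Consequently,
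$$
u(2m+\cdot)=\cH^mb_m\equiv\alpha_m(0)\,u(0^+)\,\cH^m\mathbf 1_{(0,1)}.
$$
For odd $m$, we have $\cH^m\mathbf 1_{(0,1)}\equiv\pm\pi^{-1}\log|t|$. It remains to show that $\alpha_m(0)$ and $u(0^+)$ are not zero.

Let $s_m=\sum_{l\le m}\alpha_l(0)$. The equations for $\alpha(0)$ read
$$
s_{m-1}=s_m+4\sum_{j=m}^{N-1}s_j+2(T-2N)s_N\qquad(1\le m\le N).
$$
By backward induction all $s_j$ have the sign of $s_N$, and $s_0=1$. So they are positive, and $\alpha_m(0)=s_m-s_{m-1}<0$ for $m\ge1$.

\emph{Step 3: $u(0^+)\ne0$ for large $T$.}
Suppose that $u(0^+)=0$, and let $a\to0$ with $T$ fixed. Since $u$ is $H^1$ near $0$, we have $\|u\|_{L^2(0,a)}=o(a)$ and hence $|x_T(a)|=o(a)$. Here $\mu=\bar\mu=0$. Applying \eqref{ibp} to time differences gives
$$
D_a^2=\la x_T(a),\eta(a)-\eta(0)\ra-\la\xi(T)-\xi(T-a),\eta(T)-\eta(T-a)\ra.
$$
By \eqref{deta}, \eqref{obs} and \eqref{yend}, the right side is at most $o(a)(a+D_a)+caD_a$. Thus $\limsup_{a\to0}D_a/a\le c$, with $c$ independent of $T$.

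By \eqref{mon}, the oscillation of $\Theta_a$ is $D_a^2/2=o(a)$. Also $\Theta_a(a)=aL(-\bar x,-\bar u)+o(a)$. Integrating $\Theta_a/a$ over $(T/2,T/2+1)$ and letting $a\to0$, we find
$$
\tfrac12\big(|\bar x|^2+|\bar u|^2\big)\le c\sup_{[T/2,T/2+1]}|\eta|+\int_{T/2-1}^{T/2+1}L(\xi,v)\,dt.
$$
The state $x_0=0$ is $1$-regular, so the right side tends to $0$ as $T\to\infty$ by Theorem~\ref{thm2}(a). The left side is positive: the constant steady state $p=\varepsilon/3$ costs $2\pi\varepsilon^2/3$, while the zero state costs $\pi\varepsilon^2$. This is a contradiction for large $T$. \qed

\subsection{Proof of Proposition \ref{pro-string}}

Here $\bar x=0$ and $\bar u=0$. Write $p(t,\theta)=f(t+\theta)-f(t-\theta)$. The boundary condition is $f(t+1)=f(t-1)+u(t)$, and
$$
|x(t)|^2=2\min_{b\in\R}\int_{-1}^1|f(t+\theta)-b|^2\,d\theta.
$$
Take $f(\theta)=\epsilon|\theta|^{s-1/2}$ on $(-1,1)$, with $0<\epsilon\le1$, and let $f_0$ be its $2$-periodic extension. This extension describes the solution with $u=0$. Since $\|f_0(\cdot+a)-f_0\|_{L^2(-1,1)}=O(a^s)$, the initial state is $s$-regular.

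If $|u|\le1$, then $|f-f_0|\le t+1$ on $(t-1,t+1)$. In this interval, $f\le3(t+1)$ on a set of measure $1$. Also $f\ge5(t+1)$ on the set where $f_0\ge6(t+1)$, which has measure $c(1+t)^{-2/(1-2s)}$. Any constant $b$ is at distance at least $t+1$ from $f$ on one of these two sets. Therefore
$$
|x(t)|^2\ge c\,(1+t)^{2-2/(1-2s)}=c\,(1+t)^{-\gamma(s)-1}.
$$
The assertions on $\cE_T$ follow by integration. \qed

\end{document}
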